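\documentclass[oneside,american]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{babel}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}
\title[The limits of Gaussian rejection sampling for MED]{The Limits of
Gaussian Rejection Sampling for the Multivariate Expectile-Based Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gaussian rejection sampler for the multivariate expectile-based
distribution becomes inefficient in high dimension, which led Power
\cite{power} to replace it by a univariate method. We determine how far the
Gaussian approach can be taken when the proposal is any mixture of $k$
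Gaussians on $\R^d$. For fixed non-zero asymmetry, the optimal rejection
constants for $k=1,2,3,4,5,\ldots$ have orders $d^{1/2}$, $d^{1/4}$,
$(\log d)^{1/2}$, $(\log d)^{1/4}$, $(\log\log d)^{1/2},\ldots$. The number of
components needed to reach a fixed acceptance probability $\alpha\in(0,1)$ at
every level of asymmetry has a sharp transition at
$2\sqrt2/3=0.942809\ldots$. Below this value it is $2\log^*d+O(1)$, where
$\log^*$ is the iterated logarithm, and above it, it is $\exp(\Theta(d))$. The
lower bounds allow arbitrary weights, means and covariance matrices.
\end{abstract}

\maketitle

\section{The MED envelope problem}

Fix $d\geq2$, $0\leq\rho<1$ and a unit vector $v\in\R^d$. Up to an invertible
affine map, the multivariate expectile-based distribution (MED) of Arbel et
al.\ \cite{arbel} has density
\[
f(y)=\frac{C_d(\rho)}{(2\pi)^{d/2}}
\exp\left(-\frac{\|y\|^2}{2}-\frac{\rho}{2}\|y\|\langle v,y\rangle\right).
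\]
We shall use the parameters
\[
n=d-1,\qquad r=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad
\tau=r\sqrt{1-r^2},\qquad \beta=1+\frac{\tau^2}{2}.
\]
In these terms $\rho=2r/(1+r^2)$, and the normalising constant of \cite{arbel}
is $C_d(\rho)=(1-r^2)(1+r^2)^{-d/2}$. The largest value of $\tau$ is $1/2$,
attained at $\rho=2\sqrt2/3$.

By a \emph{Gaussian mixture} we mean a function $\sum_{i=1}^kw_iq_i$, where
$w_i>0$ and each $q_i$ is a non-degenerate Gaussian density. Its \emph{mass}
is $\sum_iw_i$. It \emph{covers} a set if it is at least $f$ on that set, and
it is an \emph{envelope} if it covers $\R^d$. An envelope of mass $M$ gives an
exact rejection sampler with acceptance probability $1/M$. We study the
optimal rejection constant
\[
M_k(d,\rho)=\inf\{\text{mass of an envelope with at most $k$ components}\}\geq1.
\]
Affine maps preserve Gaussian mixtures, so $M_k$ does not depend on the
location, scatter or direction parameters of the MED.

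Throughout, $\varphi$ and $\varphi_n$ are the standard Gaussian densities on
$\R$ and $\R^n$, and $\chi_n$ is the norm of a standard Gaussian vector in
$\R^n$. The letters $c,C$ denote positive constants, which are absolute unless
a dependence is indicated. Set $\ell_0=d$ and
$\ell_{j+1}=\max\{1,\log\ell_j\}$, and define
\[
\log^*d=\min\{j:\ell_j=1\},\qquad
L_{2j+1}(d)=\ell_j^{1/2},\qquad L_{2j+2}(d)=\ell_j^{1/4}.
\]

\section{Earlier samplers}

The proposal of Arbel et al.\ \cite{arbel} is a single isotropic Gaussian,
whose rejection constant grows exponentially in $d$ for every $\rho>0$. Power
\cite{power} instead draws one angular coordinate from a log-concave density,
using Devroye's envelope \cite{devroye}, and completes the sample with Gamma
and spherical draws. His acceptance probability is at least $1-1/e$ for all
$d$ and $\rho$, and he reports a numerical worst case of about $0.828$ for a
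variant.

The direction of an MED vector has density proportional to
$\|\theta+rv\|^{-d}$ on the sphere, and so follows the Poisson kernel-based
distribution. Sablica, Hornik and Leydold \cite{shl} optimise angular central
Gaussian envelopes for that law. These are the radial projections of centred
Gaussian envelopes for $f$, and have the same rejection constants, which behave
like $\tau\sqrt{ed}$ for fixed $\rho>0$; see also \cite[Section 5]{sh}. This
is the closest earlier result to ours, and it already gives the order
$d^{1/2}$ as an upper bound for $k=1$. More recently, Sablica and Hornik
\cite{sh} have sampled the Poisson kernel without rejection, by means of random
chords. Together with the Gamma step of \cite{power}, this gives a direct
sampler for the MED.

Sampling the MED is therefore easy. What these works leave open is whether
Gaussian proposals must fail, as the discussion in \cite{power} suggests, and
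how many Gaussians it takes to repair them. Sharp component counts are known
for approximating univariate Gaussian location mixtures in total variation and
related divergences \cite{mwy}. We know of no such counts for pointwise
domination of the MED.

We prove that $M_k(d,\rho)$ is within absolute constant factors of
$1+\tau L_k(d)$ for all $d$, $\rho$ and $k$ (Theorem \ref{thm:rates}). Once
$k-2\log^*d$ is large, $M_k$ comes down to $\sqrt\beta$, and as $d\to\infty$
it stays there for all subexponential $k$ (Theorem \ref{thm:plateau}). The
transition stated in the abstract follows (Theorem \ref{thm:threshold}).

\section{A ridge representation}

Identify $v^\perp$ with $\R^n$, and write $y=\sqrt{1+r^2}\,(z-xv)$ with
$x\in\R$ and $z\in\R^n$. Set
\[
\xi=(1-r^2)x,\qquad R=\|z\|,\qquad u=R-\sqrt n,\qquad \eta=\xi-\tau\sqrt n.
\]
From now on we work in the linear coordinates $(\xi,z)$, and $f$ denotes the
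density in these coordinates. We call the cone $\{\xi=\tau R\}=\{\eta=\tau u\}$
the \emph{ridge}, and $B_T=\{|u|\leq T,\ |\eta|\leq T\}$ the \emph{bulk}.

\begin{prop}\label{prop:ridge}
We have $f(\xi,z)=\varphi_n(z)F_R(\xi)$, where $F_R(\xi)=\varphi(g)$ and
$g=x-r\sqrt{x^2+R^2}$. Moreover:
\begin{enumerate}
\item[(i)] $F_R(\tau R)=\varphi(0)$, and
$F_R(\xi)\leq\varphi((\eta-\tau u)/2)$.
\item[(ii)] Each $F_R$ is a probability density, and for $\delta,h\geq0$,
\[
\int_\R\sup\{F_{R'}(\xi'):|\xi'-\xi|\leq\delta,\ |R'-R|\leq h,\ R'\geq0\}
\,\mathrm d\xi\leq1+\delta+\tau h.
\]
\item[(iii)] For fixed $T,\tau_0>0$, we have $g=\eta-\tau u+o(1)$ as
$n\to\infty$, uniformly on $B_T$ and over $\tau\geq\tau_0$.
\end{enumerate}
\end{prop}

\begin{proof}
Expanding gives $\|y\|^2+\rho\|y\|\langle v,y\rangle=R^2+g^2$, and the Jacobian
of $(\xi,z)\mapsto y$ is $1/C_d(\rho)$. This proves the formula for $f$. For
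fixed $R$, the difference quotients of $\xi\mapsto g$ lie between $1/(1+r)$
and $1/(1-r)$. Solving a quadratic equation gives the inverse map
\[
\xi=\Xi_R(g):=g+\sqrt{r^2g^2+\tau^2R^2}.
\]
Thus $g=0$ on the ridge and $|g|\geq|\xi-\tau R|/2$, which is (i).

For $t\geq0$, the set $\{F_R\geq\varphi(t)\}$ is the interval
$[\Xi_R(-t),\Xi_R(t)]$. It has length $2t$, as does
$\{\varphi\geq\varphi(t)\}$, so $\int F_R=1$. Its endpoints are
$\tau$-Lipschitz in $R$, so the supremum in (ii) lengthens it by at most
$2(\delta+\tau h)$. Integrating over levels proves (ii), as $2\varphi(0)<1$.

Finally, $1-r\geq\tau^2/2$, so $|g|\leq3T/\tau_0^2$ on $B_T$. The formula for
$\Xi_R$ gives $0\leq\eta-\tau u-g\leq g^2/(2\tau R)$, and (iii) follows.
\end{proof}

Thus $z$ is standard Gaussian, while $\xi$ follows $\|z\|$ with slope $\tau$.
Under a Gaussian law, the conditional mean of $\xi$ can only be an affine
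function of $z$. Both of our lower bounds come from this mismatch.

\section{A nested family of envelopes}

Put $\bar u=\min\{|u|,\sqrt n\}$ and
$\omega=(R^2-n)/(2\sqrt n)=u+u^2/(2\sqrt n)$. Since
$|\omega|=|u|(R+\sqrt n)/(2\sqrt n)$ and $R+\sqrt n\geq\max\{\sqrt n,|u|\}$,
\begin{equation}\label{eq:omega}
|\omega|\geq\bar u/2,\qquad u^2\leq2\bar u|\omega|.
\end{equation}
For $|b|\leq\sqrt n/2$, let $p_b$ be the density of
$\mathcal N(0,(1-b/\sqrt n)^{-1}I_n)$. Then
\begin{equation}\label{eq:pb}
\log\frac{p_b(z)}{\varphi_n(z)}
=b\omega+\frac n2\left\{\log\left(1-\frac b{\sqrt n}\right)+\frac b{\sqrt n}\right\}
\geq b\omega-\frac{b^2}2.
\end{equation}
For $a>0$, let $q_{a,b}$ be the Gaussian density under which
$\eta\sim\mathcal N(0,4+\tau^2a^2)$ and $z\sim p_b$ are independent. The
Cauchy--Schwarz inequality gives
$(\eta-\tau u)^2/4+u^2/a^2\geq\eta^2/(4+\tau^2a^2)$. Together with Proposition
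\ref{prop:ridge}(i) and \eqref{eq:pb}, this yields
\begin{equation}\label{eq:basic}
f\leq\sqrt{4+\tau^2a^2}\,
\exp\left(\frac{u^2}{2a^2}+\frac{b^2}2-b\omega\right)q_{a,b}.
\end{equation}

\begin{lem}\label{lem:pieces}
Let $1\leq t\leq\sqrt n$.
\begin{enumerate}
\item[(i)] One component of mass at most $C(1+\tau t)$ covers
$\{\bar u\leq t\}$.
\item[(ii)] Two components of total mass at most $C(1+\tau\sqrt t)$ cover
$\{\bar u\leq t\}$.
\item[(iii)] If $t\geq32$, then two components of total mass at most $1/t$
cover $\{8\sqrt{\log t}\leq\bar u\leq t\}$.
\end{enumerate}
\end{lem}

\begin{proof}
We bound the exponent in \eqref{eq:basic}. For (i), take $a^2=2t^2$ and
$b=1/(2t)$. If $|u|\leq t$, then $\omega\geq-t$ and the exponent is at most
$7/8$. The only other possibility is that $t=\sqrt n<u$. Then
$b\omega\geq u^2/(4n)=u^2/(2a^2)$, and the exponent is at most $1/8$.

For (ii), take $a^2=2t$ and $b=\pm1/2$, and at each point use the component
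for which $b\omega\geq0$. By \eqref{eq:omega}, the exponent is at most $1/8$.

For (iii), write $t'=8\sqrt{\log t}$, and note that $t'\leq t/2$. Take
$a^2=8t/t'$ and $b=\pm t'/4$, choosing the sign as before. By
\eqref{eq:omega}, the exponent is at most
\[
\frac{b^2}2-\frac{|b\omega|}2\leq-\frac{t'^2}{32}=-2\log t.
\]
Since $4+\tau^2a^2\leq t$, the total mass is at most $2t^{-3/2}\leq1/t$.
\end{proof}

Part (iii) shrinks the uncovered range from $t$ to $8\sqrt{\log t}$ at almost
no cost in mass, and it can be iterated.

\begin{prop}\label{prop:upper}
For all $d$, $\rho$ and $k$, we have $M_k(d,\rho)\leq C(1+\tau L_k(d))$.
Moreover, for each $\varepsilon>0$ there is $T=T(\varepsilon)$ such that the
complement of $B_T$ is covered by at most $2\log^*d+1$ components of total
mass at most $\varepsilon$.
\end{prop}

\begin{proof}
Set $t_0=\sqrt n$, and $t_{i+1}=8\sqrt{\log t_i}$ for as long as $t_i\geq32$.
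By induction $t_i^2\leq256\ell_i$, because
\[
t_{i+1}^2=32\log t_i^2\leq32(1+\log256)\ell_{i+1}\leq256\ell_{i+1}.
\]
The sequence therefore ends at an index $i_*\leq\log^*d$. Since
$t_{i+1}\leq t_i/2$, the first $J\geq1$ pairs from Lemma \ref{lem:pieces}(iii)
cover $\{\bar u\geq t_J\}$ with total mass at most $2/t_{J-1}$.

If $k\in\{2j+1,2j+2\}$, take $J=\min\{j,i_*\}$, so that
$t_J\leq32\ell_j^{1/2}$. Covering $\{\bar u\leq t_J\}$ by part (i) or (ii) of
the lemma proves the first claim.

For the second, put $S=\max\{32,4/\varepsilon\}$ and use the pairs with
$t_i\geq S$. They have total mass at most $\varepsilon/2$, and leave uncovered
only a subset of $\{\bar u\leq S\}$. On that set $\omega\geq-S$, so
$\omega\geq|\omega|-2S\geq u^2/(2S)-2S$ by \eqref{eq:omega}. Apply
\eqref{eq:basic} with $a^2=4S$ and $b=1/2$, and let $q$ be $q_{a,b}$ with the
variance of $\eta$ doubled. We obtain
\[
f\leq C_S\exp\left(-\frac{u^2}{8S}-\frac{\eta^2}{4(4+S)}\right)q
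\qquad\text{on }\{\bar u\leq S\}.
\]
For $T$ large in terms of $S$, the coefficient of $q$ is at most
$\varepsilon/2$ outside $B_T$.
\end{proof}

\section{The reduction to a ray}

The components used above are symmetric about the axis $v$, but a lower bound
must allow for all others. We show that on a suitable ray of the ridge, the
components of an arbitrary envelope behave like symmetric ones. We begin with
an elementary estimate of Remez type.

\begin{lem}\label{lem:remez}
Let $n\geq2$, let $P$ be a real polynomial on $\R^n$ of degree at most two,
and let $\Theta$ be uniform on $\mathbb S^{n-1}$. For $0<\delta<1$,
\[
\Prob\left(|P(\Theta)|<\delta^4|P(-\Theta)|\right)\leq4\delta.
\]
\end{lem}

\begin{proof}
Generate $\Theta$ by choosing a uniform great circle and then a uniform angle
$\phi$ on it. On this circle, $|P|$ is a constant times a product of at most
four factors $|e^{\mathrm i\phi}-\zeta|$, with $\zeta\in\mathbb C$. Each factor
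lies between $(1+|\zeta|)\,|\sin((\phi-\arg\zeta)/2)|$ and $1+|\zeta|$. The
event in question therefore forces one of these sines to have modulus less
than $\delta$. For each sine, this has probability at most $\delta$.
\end{proof}

For $H\geq1$, an \emph{$H$-profile with slope $b\in\R$} is a function
$G=e^{\lambda}\gamma$ on $[-2H,2H]$, where $\gamma$ is a univariate Gaussian
density and, throughout this interval,
\[
\lambda(u)\leq5u^2,\qquad\lambda'(u)\text{ lies between }b/2\text{ and }3b/2.
\]

\begin{lem}\label{lem:ray}
Suppose that $\tau>0$, that $f$ has an envelope of mass $M$ with at most $k$
components, and that $H:=\sqrt n/(6(20k)^4)\geq1$. Then there are at most $k$
$H$-profiles $G_i$ and weights $a_i>0$ such that
\[
\sum_ia_iG_i\geq1\ \text{ on }[-H,H],\qquad\sum_ia_i\leq CM/\tau.
\]
\end{lem}

\begin{proof}
Factor each component of the envelope into the marginal density of $z$ and
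the conditional density of $\xi$:
\[
q_i(\xi,z)=\varphi_n(z)e^{\kappa_i+\langle h_i,z\rangle+z^\top N_iz/2}\cdot
\frac1{s_i}\varphi\left(\frac{\xi-m_i-\langle e_i,z\rangle}{s_i}\right).
\]
Here $\kappa_i,m_i\in\R$, $s_i>0$, $h_i,e_i\in\R^n$, and $N_i$ is a symmetric
matrix. For $\theta\in\mathbb S^{n-1}$, let $\lambda_i(u)$ be the value of
$\kappa_i+\langle h_i,z\rangle+z^\top N_iz/2$ at $z=(\sqrt n+u)\theta$. Define
\begin{gather*}
P_i(\theta)=\langle h_i,\theta\rangle+\sqrt n\,\theta^\top N_i\theta,\qquad
Q_i(\theta)=\sqrt n\,(\tau-\langle e_i,\theta\rangle)-m_i,\\
W_i(\theta)=\E\exp\lambda_i(\chi_n-\sqrt n).
\end{gather*}
The average of $W_i$ over the sphere is one. Take $\delta=1/(20k)$. By
Markov's inequality and Lemma \ref{lem:remez}, the conditions
\[
\sum_iw_iW_i(\theta)\leq2M,\qquad
|P_i(-\theta)|\leq\delta^{-4}|P_i(\theta)|,\qquad
|Q_i(-\theta)|\leq\delta^{-4}|Q_i(\theta)|
\]
hold for all $i$ outside a set of directions of probability at most
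$1/2+8k\delta<1$. Fix a direction $\theta$ for which they hold. Taking the
even part of $P_i$ and the odd part of $Q_i$, and using $\delta^4\sqrt n=6H$,
we find that
\begin{equation}\label{eq:good}
6H\,|\theta^\top N_i\theta|\leq|P_i(\theta)|,\qquad
6H\,|\langle e_i,\theta\rangle|\leq|Q_i(\theta)|.
\end{equation}

We have $\lambda_i'(u)=P_i(\theta)+u\,\theta^\top N_i\theta$. By
\eqref{eq:good}, this lies between $b_i/2$ and $3b_i/2$ for $|u|\leq3H$, where
$b_i=P_i(\theta)$. In particular, if $|u|\leq2H$, then
$\lambda_i\geq\lambda_i(u)$ on one of the intervals $[u-1,u]$ and $[u,u+1]$.

The density of $\chi_n$ at $\sqrt n+t$ is at least $ce^{-5t^2/2}$ for
$|t|\leq\sqrt n/2$. Indeed, its value at $t=0$ is bounded below by Stirling's
formula, while its logarithm has derivative $-1/\sqrt n$ at $t=0$ and second
derivative at least $-5$ on this range. Integrating over the unit interval
just found, on which $t^2\leq2u^2+2$, gives an absolute constant $C_0$ with
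\[
\lambda_i(u)-\log\left(C_0W_i(\theta)\right)\leq5u^2,\qquad|u|\leq2H.
\]

At the ridge point $z=(\sqrt n+u)\theta$, $\xi=\tau(\sqrt n+u)$, the
conditional factor of $q_i$ is
\[
\frac1{s_i}\varphi\left(\frac{Q_i(\theta)+\tau_iu}{s_i}\right),\qquad
\tau_i=\tau-\langle e_i,\theta\rangle.
\]
We claim that on $[-H,H]$ it is at most $2\gamma_i(u)/\tau$ for some Gaussian
density $\gamma_i$. This is immediate if $|\tau_i|\geq\tau/2$. Otherwise
$\langle e_i,\theta\rangle>\tau/2$, so \eqref{eq:good} gives
$|Q_i(\theta)+\tau_iu|\geq2H\tau$ for $|u|\leq H$. Since
$s^{-1}\varphi(t/s)\leq\varphi(1)/|t|$ for all $s>0$, the claim then holds with
$\gamma_i(u)=H^{-1}\varphi(u/H)$.

On the ridge, $f=\varphi(0)\varphi_n(z)$. The envelope inequality thus gives
the lemma, with $G_i=e^{\lambda_i}\gamma_i/(C_0W_i(\theta))$ and
$a_i=2C_0w_iW_i(\theta)/(\varphi(0)\tau)$.
\end{proof}

The next lemma says that each profile is useful on only one side of the
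origin, and there only between some $t$ and $\exp(Ct^2)$.

\begin{lem}\label{lem:chain}
Let $H,K\geq1$ and $k\in\{2j+1,2j+2\}$. Suppose that at most $k$ $H$-profiles
satisfy $\sum_ia_iG_i\geq1$ on $[-H,H]$, where $a_i>0$ and $\sum_ia_i\leq K$.
Set $A=0$ if $k$ is odd, and $A=24e^{10}K^2$ if $k$ is even. Then $H\leq x_j$,
where
\[
x_0=A+3K+1,\qquad x_{i+1}=\exp(17x_i^2).
\]
\end{lem}

\begin{proof}
Let $G=e^\lambda\gamma$ have slope $b\geq0$, with $\gamma$ the density of
$\mathcal N(m,s^2)$. We first show that, for $0\leq t\leq H$ and $B\geq1$,
\begin{equation}\label{eq:reach}
G(t)\geq\frac1B\quad\Longrightarrow\quad
\int_{[24D^2,H]}G\leq\sqrt2,\qquad\text{where }D=Be^{5(t+1)^2}.
\end{equation}
We have $\lambda(t)\leq\lambda(t+1)-b/2\leq5(t+1)^2-b/2$. With
$\zeta=(t-m)/s$, the hypothesis therefore gives $se^{\zeta^2/2+b/2}\leq D$.
Hence $|m|\leq t+s|\zeta|\leq2D$ and $bs^2\leq D^2$. For
$24D^2\leq u\leq H$ it follows, using $\lambda(0)\leq0$, that
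\[
\lambda(u)\leq\frac{3bu}2\leq\frac{u^2}{16s^2}\leq\frac{(u-m)^2}{4s^2}.
\]
Integrating against $\gamma$ proves \eqref{eq:reach}.

Suppose in addition that $\int_0^HG>1$, and choose $t\in(0,H)$ with
$\int_0^tG=1$. Then $G\geq1/(1+t)$ somewhere in $[0,t]$. Since
$24(1+t)^2e^{10(t+1)^2}\leq e^{16(t+1)^2}$, \eqref{eq:reach} shows that
\begin{equation}\label{eq:interval}
\int_{[0,H]\setminus I(t)}G\leq3,\qquad I(t):=\left[t,e^{16(t+1)^2}\right].
\end{equation}
A profile with slope $b\leq0$ has $\lambda\leq0$ on $[0,H]$, and so has
integral at most one there.

Divide the profiles into two classes, according to whether $b>0$ or $b\leq0$.
The reflection $u\mapsto-u$ changes the sign of every slope. If one class has
at most $j$ members, we may thus assume that its slopes are non-negative and
that all other slopes are non-positive. Otherwise $k=2j+2$ and each class has
$j+1$ members. In that case some profile has $G_i(0)\geq1/K$, and we may assume
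that its class is the one with non-negative slopes. By \eqref{eq:reach}, this
profile has integral at most $\sqrt2$ over $[A,H]$, and $j$ other members of
its class remain.

In both cases, \eqref{eq:interval} provides points
$0<t_1\leq\cdots\leq t_{j'}<H$, with $j'\leq j$, such that every profile has
integral at most $3$ over
\[
U=[0,H]\setminus\left([0,A]\cup I(t_1)\cup\cdots\cup I(t_{j'})\right).
\]
Integrating $\sum_ia_iG_i\geq1$ shows that $U$ has measure at most $3K$. Put
$t_{j'+1}=H$. No gap between the removed intervals is longer than $3K$, so
\[
t_1+1\leq x_0,\qquad t_{i+1}+1\leq x_0+e^{16(t_i+1)^2}\quad(1\leq i\leq j').
\]
By induction $t_{i+1}+1\leq x_i$, and therefore $H\leq x_{j'}\leq x_j$.
\end{proof}

\begin{prop}\label{prop:lower}
For all $d$, $\rho$ and $k$, we have $M_k(d,\rho)\geq c\,\tau L_k(d)$.
\end{prop}

\begin{proof}
Assume that $\tau>0$, and write $k\in\{2j+1,2j+2\}$. Take an envelope of mass
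$M$ with at most $k$ components, and let $H$ and $K=CM/\tau\geq1$ be as in
Lemma \ref{lem:ray}. Since $M\geq1$, there is nothing to prove when $\ell_j$ is
bounded by an absolute constant.

If $j=0$, then $H\geq c\sqrt d$. Either $H<1$ and $d$ is bounded, or the two
lemmas give $c\sqrt d\leq x_0$. As $x_0\leq CK$ for odd $k$ and $x_0\leq CK^2$
for even $k$, this is the claim.

Let $j\geq1$. If $H^4<d$, then $d\leq Ck^{16}$, so
$\ell_j\leq\max\{1,2^{-j}d\}$ is bounded. Otherwise the lemmas apply. The
numbers $y_i=68x_i^2$ satisfy $y_{i+1}\leq e^{y_i}$, and
$d\leq H^4\leq x_j^4=e^{y_{j-1}}$. Taking logarithms $j$ times gives
$\ell_j\leq68x_0^2$, and the claim follows in the same way.
\end{proof}

\section{Covering the bulk}

By Proposition \ref{prop:upper}, once about $2\log^*d$ components have been
spent, the rejection constant is decided in the bulk. We give two
constructions there.

Both use the following fact. For each $\varepsilon>0$, the indicator of any
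compact interval $I$ of positive length is dominated by a univariate Gaussian
mixture of mass at most $(1+\varepsilon)|I|$, whose number of components
depends only on $\varepsilon$. To see this, rescale to $I=[0,1]$ and convolve
the indicator of a slightly larger interval with a narrow Gaussian. Then
approximate the convolution uniformly on $I$ by a Riemann sum, and multiply by
a constant slightly larger than one.

\begin{lem}\label{lem:cheap}
For $\varepsilon,T>0$ there are $n_0$ and $N$ such that, for all $n\geq n_0$
and all $\rho$, the set $B_T$ is covered by at most $N$ components of total
mass at most $\sqrt\beta+\varepsilon$.
\end{lem}

\begin{proof}
It suffices to obtain mass $\sqrt\beta+C\varepsilon$ for $\varepsilon<1$.
Divide the range $[-T,T]$ of $\eta$ into intervals $I$ of equal length
$\delta\leq\varepsilon$.

Suppose first that $\tau T\leq\varepsilon$. Let $h_I$ be the supremum of
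$F_R(\xi)$ over $\eta\in I$ and $|u|\leq T$. Then
$f\leq\sum_Ih_I\mathbf 1_I(\eta)\varphi_n(z)$ on $B_T$, and
$\sum_I\delta h_I\leq1+2\varepsilon$ by Proposition \ref{prop:ridge}(ii).
Replacing each indicator by a Gaussian mixture settles this case.

Now let $\tau>\varepsilon/T$. For all real $\eta$ and $u$, with
$b=\tau\eta/\beta$, we have the identity
\[
\frac{(\eta-\tau u)^2}2+bu-\frac{b^2}4
=\frac{\eta^2}{2\beta}+\frac12\left(\eta-\tau u-\frac\eta\beta\right)^2 .
\]
By \eqref{eq:pb}, $\log(p_b/\varphi_n)=bu-b^2/4+o(1)$ as $n\to\infty$,
uniformly for bounded $b$ and $u$. Let $\eta_I$ be a point of $I$ furthest from
zero, and apply the identity at $\eta_I$. Using Proposition
\ref{prop:ridge}(iii), for $\delta$ small and $n$ large in terms of
$\varepsilon$ and $T$, we get
\[
f\leq(1+\varepsilon)\sum_I\varphi\left(\eta_I/\sqrt\beta\right)
\mathbf 1_I(\eta)\,p_{\tau\eta_I/\beta}(z)\qquad\text{on }B_T.
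\]
The choice of $\eta_I$ ensures that
$\sum_I\delta\,\varphi(\eta_I/\sqrt\beta)\leq\sqrt\beta$. Replace the
indicators as before.
\end{proof}

The second construction discretises a continuous mixture by matching moments,
a standard device \cite{gvdv,mwy}. It uses Tchakaloff's theorem \cite{bt}: a
finite positive measure with compact support in $\R^n$ can be replaced by a
positive measure on at most $\binom{n+m}{n}$ points of its support, without
changing the integral of any polynomial of degree at most $m$.

\begin{lem}\label{lem:expensive}
For $\varepsilon,T>0$, all $n\geq1$ and all $\rho$, the set $B_T$ is covered by
at most $\exp(C_{\varepsilon,T}\,n)$ components of total mass at most
$1+\varepsilon$.
\end{lem}

\begin{proof}
Divide the range of $\eta$ as before, and divide the range of $R$ in $B_T$
into at most $2T/\delta+1$ intervals $J$ of length at most $\delta$. If
$h_{IJ}$ is the supremum of $F_R(\xi)$ on the corresponding cell, then
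\[
f\leq\sum_{I,J}h_{IJ}\mathbf 1_I(\eta)\varphi_n(z)\mathbf 1_J(R)
\ \text{ on }B_T,\qquad\sum_I\delta h_{IJ}\leq1+2\delta,
\]
by Proposition \ref{prop:ridge}(ii). It therefore suffices, for each
$0<h<1/2$, to dominate $\varphi_n(z)\mathbf 1_J(R)$ by a mixture of at most
$\exp(C_{h,T}\,n)$ Gaussians of mass at most $\Prob(\chi_n\in J)+Ch$.

Let $J'$ be the closed $h$-neighbourhood of $J$, and put
$\sigma=h^{3/2}/(T+2)$. Let $K(z,w)$ be the density at $z$ of
$\mathcal N(\sqrt{1-\sigma^2}\,w,\sigma^2I_n)$. As $K(z,w)\varphi_n(w)$ is
symmetric in $z$ and $w$,
\begin{equation}\label{eq:mehler}
\int_{\|w\|\in J'}K(z,w)\varphi_n(w)\,\mathrm dw=\varphi_n(z)\,\Prob(V\in J'),
\qquad V=\left\|\sqrt{1-\sigma^2}\,z+\sigma Z\right\|,
\end{equation}
where $Z$ is standard Gaussian. Let $R\in J$, and write
$\varrho^2=\E V^2=R^2+\sigma^2(n-R^2)$. Since
$\varrho+R\geq\sigma(\sqrt n+R)$, we have $|\varrho-R|\leq\sigma T$. The
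Gaussian Poincar\'e inequality gives
\[
\E(V-\varrho)^2=2\varrho(\varrho-\E V)\leq2\operatorname{Var}V\leq2\sigma^2.
\]
Thus $\E(V-R)^2\leq\sigma^2(T+2)^2=h^3$, and $\Prob(V\in J')\geq1-h$. The
mixing measure in \eqref{eq:mehler} has mass at most
$\Prob(\chi_n\in J)+Ch$, because the densities of the $\chi_n$ are uniformly
bounded.

For $\|z\|\in J$ and $\|w\|\in J'$, we have
$K(z,w)=(2\pi\sigma^2)^{-n/2}e^{-s}$, where $s$ is quadratic in $w$ and
$0\leq s\leq An$ for some $A=A(h,T)$. The Taylor polynomial of $e^{-s}$ of
degree $m$ has relative error at most $e^{An}(eAn/(m+1))^{m+1}$ on this range.
This is at most $h$ for some $m\leq C_{h,T}\,n$. Apply Tchakaloff's theorem in
degree $2m$ to the mixing measure. The resulting mixture has at most
$2^{n+2m}$ components and the same mass, and it is at least
$(1-h)^2(1+h)^{-1}\varphi_n(z)$ for $R\in J$. Rescaling it completes the proof.
\end{proof}

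\section{A spherical obstruction}

To improve on Lemma \ref{lem:cheap}, a mixture would have to concentrate
$\|z\|$ more tightly than a centred isotropic Gaussian does. This takes
exponentially many components.

\begin{lem}\label{lem:sphere}
Let $p$ be a Gaussian mixture on $\R^n$ with at most $k$ components and mass
$W$. For every $R>0$,
\[
W\geq\left(1-\sqrt{\frac{2\log k}n}\right)
\left(\frac{2\pi eR^2}n\right)^{n/2}\min_{\|z\|=R}p(z).
\]
\end{lem}

\begin{proof}
We may assume that the mean of every component has norm less than $R$. Indeed,
let $q$ be a component with $\int\|z\|^2q>R^2$, and for $t\leq0$ put
$\Lambda(t)=\int e^{t(\|z\|^2-R^2)}q(z)\,\mathrm dz$. Then $\Lambda'(0)>0$, and
$\Lambda(t)\to\infty$ as $t\to-\infty$, so $\Lambda$ has a minimiser $t<0$ with
$\Lambda(t)\leq1$. The Gaussian density
$e^{t(\|z\|^2-R^2)}q(z)/\Lambda(t)$ is at least $q$ on the sphere of radius
$R$, and has second moment $R^2$ because $\Lambda'(t)=0$. We replace $q$ by it.

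Now let $q$ have mean $m$, with $\|m\|<R$. Use the coordinates
$z=m+t(R\theta-m)$, with $t>0$ and $\theta\in\mathbb S^{n-1}$, whose volume
element is $t^{n-1}R^{n-1}(R-\langle m,\theta\rangle)\,\mathrm dt\,\mathrm d\theta$.
Along each ray, $q=q(R\theta)e^{a(1-t^2)/2}$ for some $a>0$, and
\[
\int_0^\infty t^{n-1}e^{a(1-t^2)/2}\,\mathrm dt
=\frac{\Gamma(n/2)}2\left(\frac2a\right)^{n/2}e^{a/2}
\geq\frac{\Gamma(n/2)}2\left(\frac{2e}n\right)^{n/2}.
\]
The unit sphere has measure $2\pi^{n/2}/\Gamma(n/2)$. Hence, for uniform
$\Theta$,
\[
1\geq\left(\frac{2\pi eR^2}n\right)^{n/2}
\E\left[q(R\Theta)\left(1-\frac{\langle m,\Theta\rangle}R\right)\right].
\]
Sum this over the components, with their weights. If their means are $m_i$,
each last factor is at least $1-\max_i\langle m_i,\Theta\rangle/R>0$. It
remains to show that
$\E\max_i\langle m_i,\Theta\rangle/R\leq\sqrt{2\log k/n}$. The even moments of
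$\Theta_1$ are at most those of $\mathcal N(0,1/n)$, so
$\E e^{s\langle m_i,\Theta\rangle/R}\leq e^{s^2/(2n)}$. By Jensen's inequality
the expected maximum is at most $(\log k)/s+s/(2n)$ for every $s>0$, and
optimising over $s$ gives the claim.
\end{proof}

\begin{prop}\label{prop:plateau}
There is a sequence $\varepsilon_d\to0$ such that, for all $d$, $\rho$ and $k$,
\[
M_k(d,\rho)\geq\left(1-\sqrt{\frac{2\log k}{d-1}}\right)
\left(\sqrt\beta-\varepsilon_d\right).
\]
\end{prop}

\begin{proof}
We may assume that the first factor is positive. For fixed $\xi$, an envelope
is a Gaussian mixture in $z$, and the masses of these mixtures integrate over
$\xi$ to the mass of the envelope. By Lemma \ref{lem:sphere}, the asserted
inequality holds with its last factor replaced by
\[
\mathcal I(d,\rho)=\int_\R\sup_{R>0}
\left\{\left(\frac{R^2}n\right)^{n/2}e^{(n-R^2)/2}F_R(\xi)\right\}\mathrm d\xi.
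\]
It suffices to show that $\liminf(\mathcal I-\sqrt\beta)\geq0$ along every
sequence on which $d\to\infty$ and $\tau$ converges. Taking $R=\sqrt n$ gives
$\mathcal I\geq1$, which settles the case $\tau\to0$. Otherwise take
$R=\sqrt n+u$ with $u=\tau\eta/(2\beta)$. By Proposition \ref{prop:ridge}(iii),
for each fixed $\eta$ the expression in braces is
\[
e^{-u^2}\varphi(\eta-\tau u)+o(1)=\varphi\left(\eta/\sqrt\beta\right)+o(1).
\]
The main term has integral $\sqrt\beta$, and Fatou's lemma completes the proof.
\end{proof}

\section{Uniform efficiency}

We can now describe the optimal rejection constant as the number of components
grows.

\begin{thm}\label{thm:rates}
There are absolute constants $c,C>0$ such that, for all $d\geq2$,
$0\leq\rho<1$ and $k\geq1$,
\[
c\left(1+\tau L_k(d)\right)\leq M_k(d,\rho)\leq C\left(1+\tau L_k(d)\right).
\]
\end{thm}

\begin{proof}
Combine Propositions \ref{prop:upper} and \ref{prop:lower} with $M_k\geq1$.
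\end{proof}

\begin{thm}\label{thm:plateau}
For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $d\geq2$
and $0\leq\rho<1$,
\[
M_k(d,\rho)\leq\sqrt{1+\tau^2/2}+\varepsilon
\qquad\text{whenever }k\geq2\log^*d+C_\varepsilon.
\]
If $k=k(d)$ satisfies $k-2\log^*d\to\infty$ and $\log k=o(d)$, then
\[
\sup_{0\leq\rho<1}\left|M_k(d,\rho)-\sqrt{1+\tau^2/2}\right|\longrightarrow0
\qquad\text{as }d\to\infty.
\]
\end{thm}

\begin{proof}
Cover the complement of some $B_T$ with mass $\varepsilon/2$, using Proposition
\ref{prop:upper}. Cover $B_T$ with mass $\sqrt\beta+\varepsilon/2$, using Lemma
\ref{lem:cheap} if $n\geq n_0$ and Lemma \ref{lem:expensive} if $n<n_0$. In
both cases the number of components used in the bulk is bounded in terms of
$\varepsilon$. This proves the first claim, and the second then follows from
Proposition \ref{prop:plateau}.
\end{proof}

For $0<\alpha<1$, let $k_\alpha(d)$ be the least $k$ such that, for every
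$0\leq\rho<1$, some Gaussian mixture with at most $k$ components gives an
exact rejection sampler for the MED with acceptance probability at least
$\alpha$. The mixture may depend on all the parameters.

\begin{thm}\label{thm:threshold}
Let $\alpha_\star=2\sqrt2/3=0.942809\ldots$. If $0<\alpha<\alpha_\star$, then
\[
\sup_{d\geq2}\left|k_\alpha(d)-2\log^*d\right|<\infty.
\]
If $\alpha_\star<\alpha<1$, then
\[
\frac12\left(1-\frac{\alpha_\star}\alpha\right)^2
\leq\liminf_{d\to\infty}\frac{\log k_\alpha(d)}d
\leq\limsup_{d\to\infty}\frac{\log k_\alpha(d)}d<\infty.
\]
\end{thm}

\begin{proof}
We have $\sqrt\beta\leq\sqrt{9/8}=1/\alpha_\star$, with equality when
$\tau=1/2$. For $\alpha<\alpha_\star$, Theorem \ref{thm:plateau} therefore
gives $k_\alpha(d)\leq2\log^*d+C_\alpha$. Conversely, write
$k_\alpha(d)\in\{2j+1,2j+2\}$. Theorem \ref{thm:rates} with $\tau=1/2$ gives
$\ell_j\leq C\alpha^{-4}$, and hence $\log^*d\leq j+C_\alpha$.

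For $\alpha>\alpha_\star$, Proposition \ref{prop:plateau} with $\tau=1/2$ gives
\[
\sqrt{\frac{2\log k_\alpha(d)}{d-1}}\geq1-\frac{\alpha_\star}\alpha-o(1),
\]
which is the lower bound. The upper bound follows from Proposition
\ref{prop:upper} and Lemma \ref{lem:expensive}.
\end{proof}

\section{Comments and outlook}

\begin{enumerate}
\item No fixed number of Gaussian components is uniformly efficient, which
supports the change of approach made in \cite{power}. The failure is, however,
extremely slow. With $2\log^*d+O(1)$ components, the acceptance probability can
be made at least $0.94$ for all $d$ and $\rho$, compared with the guarantee
$1-1/e$ of \cite{power}. For $n\geq n_0$ our envelope depends only on $\xi$ and
$\|z\|$, so a trial costs $O(d)$ operations after whitening. We have not
optimised the constants, and the direct method of \cite{sh} remains preferable
in practice.

\item The lower bounds concern Gaussian mixtures in linear coordinates, and a
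single non-linear shear removes the obstruction to uniform efficiency. By
Proposition \ref{prop:ridge}(i), drawing $z\sim\mathcal N(0,I_n)$ and then
$\xi\sim\mathcal N(\tau\|z\|,4)$ gives acceptance probability $1/2$ for all $d$
and $\rho$.

\item The proof of Theorem \ref{thm:rates} uses no property of the MED other
than Proposition \ref{prop:ridge}(i). The same rates thus hold for every
probability density with a conical ridge of this form, such as
$\varphi_n(z)\varphi(\xi-\tau\|z\|)$ with $0\leq\tau\leq1/2$.

\item We have not determined the growth of $k_\alpha(d)$ at the critical value
$\alpha=\alpha_\star$, nor the exact exponential rate above it.
\end{enumerate}

\end{document}
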